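\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\osc}{osc}

\title{Separating state-dependent volatility from time-inhomogeneous L\'evy jumps with one sample path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One path of a jump diffusion with volatility $\theta(X_t)$ is observed at $n$ equally spaced times in a fixed interval. The drift is bounded, and $\theta$ is smooth, bounded and bounded away from zero. The jump part is independent of the Brownian motion and has independent increments and bounded characteristics. Its activity is unrestricted, it may have a Gaussian component, and its characteristics may vary in time in any measurable way. The level of $\theta$ is then not identifiable. Nevertheless, its derivative can be estimated along the path, with consistency uniform over these jump processes and over Sobolev balls. In nondegenerate finite-dimensional linear models, the minimax rate in probability for the nonconstant part of $\theta$ is exactly $(\log n)^{-3/2}$. Under a bound on the jump activity of order $r\in(1,2)$ it is exactly $(n\log n)^{r/2-1}(\log n)^{-3/2}$, which is faster than the Jacod--Rei\ss{} rate for the level. Regularity of the characteristics in time gives polynomial improvements, and one confidence set, valid over the whole class, attains all these rates up to logarithmic factors. The method fits a model without jumps and correlates price increments with local minima of the residual variance. Without the assumption of independent increments, identification can fail.
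\end{abstract}

\section{Introduction}
\label{S:intro}

In a jump diffusion model for an asset price, the volatility is usually the target and the jumps are a nuisance that is hard to model. \citet{mod} proposed to leave the jumps out of the model on purpose and to repair the inference afterwards. They carried this out for constant volatility and finitely many jumps, and they left open the case of a volatility that depends on the state. That case is studied here, in the model
\begin{equation}
\label{eq:model}
X_t=\int_0^t a_w\,dw+\int_0^t\theta(X_w)^{1/2}\,dW_w+J_t,\qquad t\in[0,1],
\end{equation}
observed at $t_i=i/n$. The process $J$ is independent of the Brownian motion $W$, has independent increments, and has bounded characteristics. Nothing else is assumed about how many jumps there are, or about how their sizes and frequency change over time. The goal is to find what can be learned about the function $\theta$, how fast, and with what guarantee of validity.

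Existing answers limit either the activity of the jumps or their structure. A parametric $\theta$ can be estimated at rate $n^{-1/2}$ without jumps \citep{gcj} and with finitely many jumps \citep[e.g.,][]{em}. \citet{wfk} extended the purposely misspecified posterior to jumps of bounded variation. For jumps of activity $r\in(1,2)$, \citet{jr} showed that even a constant volatility cannot be estimated faster than $(n\log n)^{r/2-1}$. \citet{liu} raised this lower bound to $n^{r/2-1}$ for jumps that react to the price. Both bounds degenerate as $r\uparrow2$. The known ways around them use a stable-like form of the small jumps \citep{jt,bfh}, a common time change \citep{bull}, or regularity of the jump characteristics in time, which lets the bias cancel between neighboring windows \citep{liu}.

None of this structure is available in \eqref{eq:model}. Many small jumps look like a Brownian motion, so the data show an apparent variance $\theta(X_t)+c(t)$, where $c$ is an unknown function with no regularity. This is a problem of incidental parameters \citep{ns} with one observation per parameter. On a single path, $\theta(X_t)$ is itself a function of time, so it seems that $c$ could absorb it.

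The main result is that $c$ can absorb only the level of $\theta$. The rest is uniformly estimable, and in nondegenerate finite-dimensional linear models the minimax rate is $(\log n)^{-3/2}$. The reason is that $c$ does not respond to the random increments of $X$, while $\theta(X_t)$ responds to them at every time scale. Each of the roughly $\log n$ scales therefore carries some information. The nuisance $c$ has a single budget to spend on all of them, and this budget is tightest when $c$ is summarized by its local minima.

Section~\ref{S:model} introduces a working model without jumps and describes its misspecification. Section~\ref{S:correct} turns this description into a confidence set. Theorem~\ref{thm:upper} gives its coverage and size, on the full class and on subclasses with restricted activity or some regularity in time. Section~\ref{S:optimal} gives lower bounds (Theorem~\ref{thm:lower}) and shows that independence of $J$ and $W$ alone would not suffice (Theorem~\ref{thm:nonid}).

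Several ingredients are borrowed. Local empirical characteristic functions are used as in \citet{jt}, and the confidence set inverts a test of orthogonality as in \citet{ar}. Multiresolution schemes built from minima are known as morphological wavelets \citep{hg}. The jumps that imitate a Brownian motion are a variant of the construction of \citet{jr}. The exponent $3/2$ was suggested by the small ball problem for the Brownian sheet \citep{tal} and by the Gaussian version of the tree mechanism for private continual counting \citep{dnpr}. I also recall, but have not checked, a recent proof by Bairaktari and Larsen that this exponent is optimal for continual counting. No result on these last two problems is used below.

\section{A working model without jumps}
\label{S:model}

Fix a known constant $K\ge2$. Let $\HH\ne\{0\}$ be a separable Hilbert space, and let $f:\RR\to\HH$ be a known $C^2$ map with $\|f\|,\|f'\|,\|f''\|\le K$. The volatility functions considered are
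\[
\theta(x)=\gamma+\langle\beta,f(x)\rangle,\qquad \|\beta\|\le K,\qquad K^{-1}\le\theta\le K .
\]
Write $\Theta$ for the set of such pairs $(\gamma,\beta)$, and $\theta^\star=(\gamma^\star,\beta^\star)$ for the true one. The choice $\HH=\RR^d$ gives linear parametric models. If $\HH$ is the Sobolev space $H^3(\RR)$ and $f(x)$ represents evaluation at $x$, then $\theta-\gamma$ ranges over a Sobolev ball. Only the states visited by the path matter, and this is expressed by the quadratic form
\[
\Gamma(e)=\int_0^1\langle e,f'(X_t)\rangle^2\,dt,\qquad e\in\HH .
\]

The drift is progressively measurable for a filtration $(\cF_t)$, with $|a_t|\le K$. The processes $W$ and $J$ are adapted, start at zero and are independent. Their increments after time $t$ are jointly independent of $\cF_t$. The process $J$ is c\`adl\`ag, with $\E e^{\ii vJ_t}=\exp\int_0^t\Psi_w(v)\,dw$, where
\[
\Psi_t(v)=-\tfrac12\sigma_t^2v^2+\int\{e^{\ii vx}-1-\ii vx1(|x|\le1)\}\,F_t(dx).
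\]
The characteristics $\nu_t=(\sigma_t^2,F_t)$ are nonrandom and measurable in $t$. For a signed pair $\nu=(\sigma^2,F)$, put
\[
\|\nu\|_r=|\sigma^2|+\int(|x|^r\wedge1)\,|F|(dx),
\]
except that $\|\nu\|_r=\infty$ if $r<2$ and $\sigma^2\neq0$. For $r\in(1,2]$ and $s\in[0,1]$, let $\cP(r,s)$ be the class of all models \eqref{eq:model} with $\theta^\star\in\Theta$ and
\begin{equation}
\label{eq:class}
\sup_t\|\nu_t\|_r\le K,\qquad \int_0^{1-h}\|\nu_{t+h}-\nu_t\|_r\,dt\le2Kh^s\quad(0<h<1).
\end{equation}
For $s=0$ the second condition follows from the first. Characteristics of bounded variation in time have $s=1$. Every class lies in $\cP(2,0)$, which restricts neither the activity nor the time regularity. All the upper bounds are uniform, so they also hold when $(\nu_t)$ is drawn at random from the class beforehand, as for Cox processes.

Let $b\ge5$ be an odd integer, let $N=b^p\le n$ with $p\ge1$, and put $k=\lfloor n/N\rfloor$. Divide $[0,Nk/n]$ into $N$ \emph{blocks} of $k$ sampling intervals each. For an interval $E$, write $|E|$ for its length, $X_E$ for the value of $X$ at its left endpoint, and
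\[
O(E)=\sup_{t,w\in\bar E}\|f(X_t)-f(X_w)\|.
\]

The working model says that $D_i=X_{t_i}-X_{t_{i-1}}$ is $\nm(0,\theta(X_{t_{i-1}})/n)$ given the past. Take a frequency $u\ge u_0:=(4K)^{-1/2}$ and put $\Lambda=e^{2Ku^2}$. Under the working model, the block average
\[
A_B(\theta)=\frac1k\sum_{i\in B}e^{u^2\theta(X_{t_{i-1}})/2}\cos(un^{1/2}D_i)
\]
has mean one. The variance that this model leaves unexplained on $B$ is measured by
\[
\hat c_B(\theta)=L\{A_B(\theta)\},\qquad L(x)=-2u^{-2}\log\bigl(x\vee\tfrac14\Lambda^{-1/4}\bigr).
\]
Let $\varphi_i=\E\cos\{un^{1/2}(J_{t_i}-J_{t_{i-1}})\}$, let $\bar\varphi_B$ be its average over $B$, and put $c_B=L(\bar\varphi_B)$. The numbers $c_B$ are \emph{nonrandom} and \emph{nonnegative}.

\begin{lemma}
\label{lem:resid}
There is $C$, depending only on $K$, such that the following hold on $\cP(2,0)$.
\begin{itemize}
\item[(a)] $\E\{\hat c_B(\theta^\star)-c_B\}^2\le C\Lambda^2/k$.
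\item[(b)] If $A_B(\theta^\star)\ge\frac14$, then for every $\theta\in\Theta$,
\[
|\hat c_B(\theta)-\hat c_B(\theta^\star)-(\theta^\star-\theta)(X_B)|\le4\Lambda\|\beta^\star-\beta\|\,O(B).
\]
\item[(c)] Suppose that the model is in $\cP(r,0)$ and put $\rho=(u^2n)^{r/2-1}$. If $u^2n\ge1$ and $4Ku^2\rho\le1$, then $\bar\varphi_B\ge\frac12$ and $c_B\le8K\rho$. Moreover, for blocks $B$ and $B+h$,
\[
|B|\,|c_{B+h}-c_B|\le8\rho\int_B\|\nu_{t+h}-\nu_t\|_r\,dt.
\]
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{A:prelim}. In words, the residual is approximately $c_B+(\theta^\star-\theta)(X_B)$. \citet{mod} could estimate the bias caused by the jumps and subtract it. Here the bias $c_B$ may be of order one and may change from block to block, so a different correction is needed.

\section{Correcting for the jumps}
\label{S:correct}

Arrange the blocks as the leaves of a $b$-ary tree. A node of generation $j$ is a union of $b^{p-j}$ consecutive blocks. For a node $I$ of generation $j<p$, call its first, middle and last children the \emph{probes} $P_1,P_2,P_3$. They are separated by two \emph{gaps} $G_1,G_2$ of equal length. For any array $z=(z_B)$, define
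\[
\nabla_Iz=2\min_{B\subseteq P_2}z_B-\min_{B\subseteq P_1}z_B-\min_{B\subseteq P_3}z_B .
\]
With averages in place of minima, these coefficients would be only square summable over generations for a bounded array. With minima they are absolutely summable.

\begin{lemma}
\label{lem:min}
If all $z_B\ge0$, then $\sum_I|I|\,|\nabla_Iz|\le2b\sum_B|B|\,z_B$, where $I$ runs over all nodes of generations $0,\dots,p-1$.
\end{lemma}

\begin{proof}
Let $\underline z_I=\min_{B\subseteq I}z_B$, and let $M_j$ be the sum of $|I|\underline z_I$ over generation $j$. Subtracting $\underline z_I$ from the three minima shows that $|\nabla_Iz|\le2\sum_P(\underline z_P-\underline z_I)$, where $P$ runs over the children of $I$. Since $|I|=b|P|$, generation $j$ contributes at most $2b(M_{j+1}-M_j)$. These terms telescope, and $M_0\ge0$.
\end{proof}

The coefficient $\nabla_I$ is paired with the movement of the process over the gaps,
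\[
Z_I=\int h_I(t)\,df(X_t),\qquad h_I=1_{G_1}-1_{G_2}.
\]
Thus $Z_I$ is the observed increment of $f(X)$ over $G_1$ minus that over $G_2$. Each $h_I$ has integral zero and is constant on the children of $I$, so the $h_I$ are orthogonal in $L^2$. Let $\psi(x)=(x\wedge1)\vee(-1)$. Given $\lambda>0$ and a set $\cT$ of nodes consisting of $m$ whole generations, define
\begin{equation}
\label{eq:S}
S(\theta)=\sum_{I\in\cT}\psi\{\lambda\nabla_I\hat c(\theta)\}\,Z_I .
\end{equation}

Two kinds of design are used.
\begin{itemize}
\item The \emph{single-scale design} $p$ has $u=u_0$, $m=1$ and $\lambda=k^{1/2}/b$, and $\cT$ is generation $p-1$. Its statistic is denoted by $S_p$.
\item The \emph{multiscale design} for $r$ has
\[
m=\Bigl\lfloor\frac{r-1}{16}\log_bn\Bigr\rfloor,\qquad p=4m,\qquad u^2=\frac{2+(2-r)m}{8K},\qquad\lambda=\frac{m}{b^2\rho},
\]
with $\rho=(u^2n)^{r/2-1}$, and $\cT$ consists of generations $m+1,\dots,2m$.
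\end{itemize}
The rates to be attained are
\begin{equation}
\label{eq:rate}
\eps_n(r,s)=\begin{cases}(n\log n)^{r/2-1}(\log n)^{-3/2},&s=0,\\ n^{-\omega(r,s)},&s>0,\end{cases}
\qquad\omega(r,s)=\frac{2-r+2s}{2+4s}.
\end{equation}
Put $p(r,s)=4+\lceil\{1-2\omega(r,s)\}\log_bn\rceil$. The design \emph{matched} to $(r,s)$ is the multiscale design for $r$ if $s=0$, and the single-scale design $p(r,s)$ if $s>0$. With $S$ and $m$ taken from the matched design, the confidence set is
\[
\cC_n=\Bigl\{\theta\in\Theta:\ \|S(\theta)\|<Qm^{1/2},\ \ \max_{1\le p\le\log_bn}\|S_p(\theta)\|<Q\log n\Bigr\}.
\]

\begin{theorem}
\label{thm:upper}
Let $\alpha,\eta\in(0,1)$. There are $b$ and $Q$, depending only on $(K,\alpha,\eta)$, such that for each $r\in(1,2]$ and $s\in[0,1]$ the set $\cC_n$ matched to $(r,s)$ has these properties.
\begin{itemize}
\item[(i)] For all large $n$, $\inf_{\prob\in\cP(2,0)}\prob(\theta^\star\in\cC_n)\ge1-\alpha$.
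\item[(ii)] There is $M$ such that, for all large $n$ and all $\prob\in\cP(r,s)$, the following has probability at least $1-2\alpha$: $\theta^\star\in\cC_n$, and every $\theta\in\cC_n$ satisfies
\begin{equation}
\label{eq:size}
\|\beta-\beta^\star\|\le M\eps_n(r,s)\qquad\text{or}\qquad\Gamma(\beta-\beta^\star)\le\eta\|\beta-\beta^\star\|^2 .
\end{equation}
\item[(iii)] For every other pair $(r',s')$, the same set satisfies (ii) on $\cP(r',s')$, with $n^{-\omega(r',s')}\log n$ in place of $\eps_n(r,s)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{A:upper}. The second alternative in \eqref{eq:size} covers directions in which the slope of $\theta$ barely changes on the visited states. In finite dimension it is removed by the following nondegeneracy condition:
\begin{equation}
\label{eq:nondeg}
\HH=\RR^d,\quad\text{and for each $e\ne0$, }\langle e,f'(x)\rangle\ne0\text{ for almost every $x$.}
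\end{equation}
It holds if the coordinates of $f'$ are real analytic and linearly independent.

\begin{corollary}
\label{cor:est}
(a) For any $\HH$, there are estimators $\hat\theta_n$ such that
\[
\int_0^1\{\hat\theta_n'(X_t)-\theta^{\star\prime}(X_t)\}^2\,dt\to0\quad\text{in probability, uniformly over $\cP(2,0)$.}
\]
(b) Assume \eqref{eq:nondeg}. Then $\sup_{\cP(2,0)}\prob\{\min_{\|e\|=1}\Gamma(e)\le\eta\}\to0$ as $\eta\downarrow0$. For each $(r,s)$ and $\alpha>0$, there are estimators $\hat\beta_n$ and a constant $M$ with
\[
\limsup_{n\to\infty}\sup_{\prob\in\cP(r,s)}\prob\{\|\hat\beta_n-\beta^\star\|>M\eps_n(r,s)\}\le\alpha .
\]
\end{corollary}

The proof is in Appendix~\ref{A:cor}. The exponent $3/2$ can be read off from \eqref{eq:S}. Take $r=2$ and $s=0$. At $\theta^\star$ the weights in \eqref{eq:S} are nearly nonrandom, so orthogonality makes $S(\theta^\star)$ of order $m^{1/2}$. By Lemma~\ref{lem:min}, a typical $|\nabla_Ic|$ is at most of order $1/m$. Hence $\lambda$ can be of order $m$ while most terms remain in the linear range of $\psi$. An error of size $\delta$ in $\beta$ then moves $S$ by about $\lambda\delta$ per generation, or $m^2\delta$ in all. This is detected once $\delta\gg m^{-3/2}$.

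Validity and adaptation are compatible here. Under \eqref{eq:nondeg}, the set matched to $(2,0)$ needs no knowledge of the activity or of the time regularity. Its width in $\beta$ is of order at most $(\log n)^{-3/2}$ on the whole class. It is of order at most $n^{-1/3}\log n$ on $\cP(2,1)$, where the activity is still unrestricted.

\section{Optimality results}
\label{S:optimal}

Let $\underline\eps_n(r,0)=\eps_n(r,0)$, and for $s>0$ let $\underline\eps_n(r,s)=\eps_n(r,s)(\log n)^{-(2-r)/(2+4s)}$.

\begin{theorem}
\label{thm:lower}
For each $r\in(1,2]$, $s\in[0,1]$ and $\alpha>0$, there is $\kappa>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\hat\beta_n}\ \sup_{\prob\in\cP(r,s)}\prob\{\|\hat\beta_n-\beta^\star\|\ge\kappa\underline\eps_n(r,s)\}\ge\tfrac12-\alpha .
\]
This remains true if the supremum is restricted to models with $a=0$ and with $J$ a pure jump process of finite activity.
\end{theorem}

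The proof is in Appendix~\ref{A:lower}. Under \eqref{eq:nondeg}, it follows that $\eps_n(r,s)$ is the exact minimax rate in probability when $s=0$ or $r=2$. In the other cases the bounds differ by a power of $\log n$.

For $s=0$ it is instructive to compare $\beta$ with the level $\gamma$. The level is not identifiable if $r=2$, and it is subject to the lower bound $(n\log n)^{r/2-1}$ of \citet{jr} if $r<2$. For every $r\in(1,2]$, the shape of the volatility is estimable faster than this barrier by exactly the factor $(\log n)^{3/2}$.

Apart from finite activity, \citet{mod} assume only that $J$ is independent of $W$. Once $J$ may have a continuous martingale part, that assumption alone does not identify the shape.

\begin{theorem}
\label{thm:nonid}
Let $\theta_0\equiv1$, and let $\theta_1:\RR\to[\frac12,\frac32]$ be smooth and Lipschitz, with $\theta_1(x)=1+x$ for $|x|\le\frac14$. There are continuous martingales $J^0,J^1$, independent of $W$ and with quadratic variation rates at most $3$, such that the driftless solutions of \eqref{eq:model} for $(\theta_0,J^0)$ and $(\theta_1,J^1)$ have laws on $C[0,1]$ that are not mutually singular.
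\end{theorem}

\begin{proof}
Let $W,W',W''$ be independent Brownian motions. Put $c_t=2+2W''_t$, let $\bar c_t$ be $c_t$ clipped to $[1,3]$, and let $J^1=\int\bar c^{1/2}\,dW'$. In the model $(\theta_1,J^1)$ put $v=c+\theta_1(X)$. Until it leaves the square $\{|x|<\frac14,\ |v-3|<\frac14\}$, the pair $(X,v)$ is a driftless diffusion started at $(0,3)$, with covariance
\[
\Sigma(v)=\begin{pmatrix}v&v\\v&v+4\end{pmatrix}.
\]
For $v\in[2,4]$, the matrix $\Sigma(v)-\mathrm{diag}(1,0)$ has determinant $3v-4>0$ and is positive definite. Let $(J^0,v)$ be a driftless diffusion started at $(0,3)$, independent of $W$, with this covariance evaluated at $v$ clipped to $[2,4]$. Then $(W+J^0,v)$ also has covariance $\Sigma(v)$ inside the square. By uniqueness, the two stopped processes have the same law. By the support theorem, they stay in the square up to time one with positive probability. So the two laws of $X$ dominate a common nonzero measure.
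\end{proof}

\section{Concluding remarks}
\label{S:discuss}

A working model that ignores the jumps can support valid inference on a state-dependent volatility even when its bias is large and irregular. Two properties of the bias were used: it does not respond to the increments of the price, and it is nonnegative. The first gives validity. The second, through Lemma~\ref{lem:min}, gives the sharp rate.

Any prior with full support on $\Theta$ can be conditioned on the relatively open set $\cC_n$. This gives a data-dependent measure that concentrates as in \eqref{eq:size}. No Bernstein--von Mises theorem is claimed for it. The procedure requires the bound $K$, its constants are conservative, and it has not been examined numerically. The class of jump processes also does not contain that of \citet{mod}, since self-exciting jumps, for example, are excluded.

Two questions remain open. One is the sharp rate over Sobolev balls, for which Corollary~\ref{cor:est} gives only uniform consistency. The other is the logarithmic gap when $r<2$ and $s>0$.

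\appendix

\section{Proofs}

In Sections~\ref{A:prelim} and \ref{A:upper}, $C$ denotes a constant that depends only on $K$. In particular, it does not depend on $b$. The $L^2(\prob)$ norm is written $\|\cdot\|_{L^2}$, and $\Delta_i$ denotes an increment over $(t_{i-1},t_i]$.

\subsection{Proof of Lemma~\ref{lem:resid}}
\label{A:prelim}

By It\^o's formula, $f(X)$ is the sum of a drift with rate
\[
f'(X_t)a_t+\tfrac12f''(X_t)\{\theta^\star(X_t)+\sigma_t^2\}+\int\{f(X_t+x)-f(X_t)-f'(X_t)x1(|x|\le1)\}F_t(dx)
\]
and a martingale. On $\cP(2,0)$, both this rate and the rate of the scalar predictable quadratic variation are bounded by $C$. With Doob's inequality, this gives, for $E=(w,t]$ and nonrandom step functions $h$,
\begin{gather}
\|\E\{f(X_t)-f(X_w)\mid\cF_w\}\|\le C|E|,\qquad\E\{O(E)^2\mid\cF_w\}\le C|E|,\label{eq:b1}\\
\E\Bigl\|\int h\,df(X)\Bigr\|^2\le C\int h^2\,dt.\label{eq:b2}
\end{gather}
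Treating the jumps larger than one separately also gives
\begin{equation}
\label{eq:b3}
\E\{(\osc_EX)^2\wedge1\}\le C|E|.
\end{equation}
On $E$, the oscillations of $\theta^\star(X)$ and $\theta^\star(X)^{1/2}$ are at most $C\,O(E)$. The It\^o isometry therefore gives, for $\tau\le w<t$,
\begin{equation}
\label{eq:b4}
\E\bigl[\{X_t-X_w-\theta^\star(X_\tau)^{1/2}(W_t-W_w)-(J_t-J_w)\}^2\mid\cF_\tau\bigr]\le C(t-w)(t-\tau).
\end{equation}

\emph{Part (a).} Let $U_i$ be the $i$th summand in $A_B(\theta^\star)$, so $|U_i|\le\Lambda^{1/4}$. For $\tau\le t_{i-1}$, its frozen version
\begin{equation}
\label{eq:frozen}
U_i^\tau=e^{u^2\theta^\star(X_\tau)/2}\cos[un^{1/2}\{\theta^\star(X_\tau)^{1/2}\Delta_iW+\Delta_iJ\}]
\end{equation}
satisfies $\E(U_i^\tau\mid\cF_{t_{i-1}})=\varphi_i$. Taking $\tau=t_{i-1}$ and using \eqref{eq:b4},
\begin{equation}
\label{eq:bias}
|\E(U_i\mid\cF_{t_{i-1}})-\varphi_i|\le Cu\Lambda^{1/4}n^{-1/2}.
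\end{equation}
Hence $\|A_B(\theta^\star)-\bar\varphi_B\|_{L^2}\le C\Lambda^{1/4}(k^{-1/2}+un^{-1/2})$. The function $L$ has Lipschitz constant $8u^{-2}\Lambda^{1/4}$, and (a) follows.

\emph{Part (b).} Put $g=\theta^\star-\theta$, so $|g|\le K$, and put $A'=e^{-u^2g(X_B)/2}A_B(\theta^\star)$. The mean value theorem gives
\[
|A_B(\theta)-A'|\le\tfrac12u^2\Lambda^{1/2}\|\beta^\star-\beta\|\,O(B).
\]
If $A_B(\theta^\star)\ge\frac14$, then $A'\ge\frac14\Lambda^{-1/4}$, so $L(A')=\hat c_B(\theta^\star)+g(X_B)$. Now apply the Lipschitz bound for $L$.

\emph{Part (c).} The exponent is linear in the characteristics, and $|\Psi(v)|\le2|v|^r\|\nu\|_r$ for $|v|\ge1$. We have $\varphi_i=\mathrm{Re}\,e^{z_i}$, where $z_i=\int_{t_{i-1}}^{t_i}\Psi_t(un^{1/2})\,dt$. These points lie in the left half-plane, where the exponential is 1-Lipschitz. Therefore
\[
1-\varphi_i\le2Ku^2\rho\le\tfrac12,\qquad|B|\,|\bar\varphi_{B+h}-\bar\varphi_B|\le2u^2\rho\int_B\|\nu_{t+h}-\nu_t\|_r\,dt.
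\]
Finally, $L(1)=0$ and $L$ is $4u^{-2}$-Lipschitz on $[\frac12,1]$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{A:upper}

The proof shows that $S$ is small at $\theta^\star$ and grows away from it. First consider the noise in the multiscale design. There $\Lambda\le2b^{(2-r)m/4}$, $\lambda\le Cm^2n^{1-r/2}$, $N=b^{4m}$ and $b^{8m}\le n^{(r-1)/2}$. Let $\xi=\max_B|\hat c_B(\theta^\star)-c_B|$. Summing Lemma~\ref{lem:resid}(a) over blocks gives, on all of $\cP(2,0)$,
\begin{equation}
\label{eq:noise}
\lambda\|\xi\|_{L^2}\le C\lambda\Lambda Nn^{-1/2}\le Cm^2b^{-3m}.
\end{equation}

\begin{lemma}
\label{lem:null}
For every single-scale design, and every multiscale design with $m\ge1$, we have $\E\|S(\theta^\star)\|\le Cm^{1/2}$ on $\cP(2,0)$.
\end{lemma}

\begin{proof}
In a multiscale design, $h=\sum_{I\in\cT}\psi(\lambda\nabla_Ic)h_I$ is nonrandom, and orthogonality gives $\int h^2\le m$. By \eqref{eq:b2}, $\E\|\int h\,df(X)\|\le Cm^{1/2}$. The difference between $S(\theta^\star)$ and this integral has norm at most $4\lambda\xi\sum_{I\in\cT}\|Z_I\|$. By \eqref{eq:b2}, the last sum has $L^2$ norm at most $C\sum_{j\le2m}b^{j/2}\le Cb^m$. By \eqref{eq:noise}, the difference has expected norm at most $Cm^2b^{-2m}\le C$.

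In a single-scale design, each probe is one block and $|I|=bk/n$. Fix $I\in\cT$, with left endpoint $\tau$, and write $\psi_I=\psi\{\lambda\nabla_I\hat c(\theta^\star)\}$. Define $\tilde A_B$ and $\tilde\psi_I$ by replacing each $U_i$ with $U_i^\tau$ from \eqref{eq:frozen}. By \eqref{eq:b1} and \eqref{eq:b4}, $\E(U_i-U_i^\tau)^2\le C|I|$. By \eqref{eq:bias}, the conditional mean of this difference given $\cF_{t_{i-1}}$ is at most $Cn^{-1/2}$ in absolute value. Hence
\[
\|A_B(\theta^\star)-\tilde A_B\|_{L^2}\le C\{(|I|/k)^{1/2}+n^{-1/2}\}\le C(b/n)^{1/2}.
\]
It follows that $\|\psi_I-\tilde\psi_I\|_{L^2}\le C|I|^{1/2}$, and so $\E\sum_I|\psi_I-\tilde\psi_I|\,\|Z_I\|\le C\sum_I|I|\le C$.

Let $(w,t]$ be either gap of $I$. The weight $\tilde\psi_I$ is a function of $\cF_w$-measurable variables and of increments of $(W,J)$ after $t$. Thus $\E(\tilde\psi_I\mid\cF_t)$ is $\cF_w$-measurable. Applying the first bound in \eqref{eq:b1} to each gap gives $\|\E(\tilde\psi_IZ_I\mid\cF_\tau)\|\le C|I|$. Also $\E\|\tilde\psi_IZ_I\|^2\le C|I|$. After centering, these terms are martingale differences along the generation. Their sum therefore has $L^2$ norm at most $C$.
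\end{proof}

Write $\ell=\max_{I\in\cT}|I|$, and for $\theta\in\Theta$ write $\delta=\|\beta^\star-\beta\|$.

\begin{lemma}
\label{lem:sep}
There are $\kappa_1=\kappa_1(K)>0$ and $b=b(K,\alpha,\eta)$ with the following property. Use the multiscale design for $r$ or, if $(r,s)\ne(2,0)$, the single-scale design $p(r,s)$. For all large $n$ and all $\prob\in\cP(r,s)$, with probability at least $1-\alpha/2$,
\[
\|S(\theta)-S(\theta^\star)\|\ge\tfrac14\kappa_1\eta\,m\,(\lambda\delta\wedge\ell^{-1/2})
\]
simultaneously for all $\theta\in\Theta$ that satisfy $\Gamma(\beta^\star-\beta)>\eta\delta^2$ and, in the multiscale case, $\lambda\delta\le\ell^{-1/2}$.
\end{lemma}

\begin{proof}
In these designs, $\ell^{-1}$ and $k\Lambda^{-1/2}$ grow at least like a positive power of $n$, and the hypotheses of Lemma~\ref{lem:resid}(c) hold for large $n$. So $\bar\varphi_B\ge\frac12$. By \eqref{eq:bias} and Azuma's inequality,
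\[
\prob\{\min_BA_B(\theta^\star)<\tfrac14\}\le N\exp(-k\Lambda^{-1/2}/C)\to0.
\]
We discard this event.

\emph{Step 1: a pathwise inequality.} Let $e=(\beta^\star-\beta)/\delta$, $z_I=\langle e,Z_I\rangle$ and $x_I=\lambda\nabla_I\hat c(\theta^\star)$. For a probe $P$, put
\[
R(P)=O(P)+4\Lambda\max_{B\subseteq P}O(B),
\]
and let $R_I=2\sum_{j=1}^3R(P_j)$. By Lemma~\ref{lem:resid}(b), for either endpoint $w$ of $P$,
\[
\Bigl|\min_{B\subseteq P}\hat c_B(\theta)-\min_{B\subseteq P}\hat c_B(\theta^\star)-(\theta^\star-\theta)(X_w)\Bigr|\le\delta R(P).
\]
Use this at the right endpoint of $P_1$, at both endpoints of $P_2$, and at the left endpoint of $P_3$. The result is
\[
\lambda\nabla_I\hat c(\theta)=x_I+\lambda\delta(z_I+y_I),\qquad|y_I|\le R_I .
\]
Thus $\langle e,S(\theta)-S(\theta^\star)\rangle=\sum_IT_I$, where $T_I=[\psi\{x_I+\lambda\delta(z_I+y_I)\}-\psi(x_I)]z_I$.

Let a bar denote division by $|I|^{1/2}$, and put $\varpi=\lambda\delta\wedge|I|^{-1/2}$. Under the hypotheses, $\varpi=\lambda\delta\wedge\ell^{-1/2}$ for every $I\in\cT$. If $|x_I|\le\frac12$ and $R_I\le|z_I|/2$, then
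\[
T_I\ge\tfrac12(\lambda\delta|z_I|\wedge1)|z_I|\ge\tfrac12\varpi|I|(\bar z_I^2\wedge1).
\]
If either condition fails, then $\bar z_I^2\wedge1\le2|x_I|+2\bar R_I$. Since $\psi$ is nondecreasing, $T_I$ can be negative only if $z_I(z_I+y_I)<0$. In that case $|z_I|$ and $|z_I+y_I|$ are at most $R_I$, and
\[
|T_I|\le(\lambda\delta R_I|z_I|)\wedge(2R_I)\le\varpi|I|\bar R_I(\|\bar Z_I\|+2).
\]
Combining these cases,
\begin{equation}
\label{eq:path}
\|S(\theta)-S(\theta^\star)\|\ge\tfrac12\varpi m\{H(e)-H_1-H_2\},
\end{equation}
where, with sums over $\cT$,
\[
H(e)=\frac1m\sum|I|(\bar z_I^2\wedge1),\quad H_1=\frac2m\sum|I||x_I|,\quad H_2=\frac1m\sum|I|\bar R_I(2\|\bar Z_I\|+6).
\]
The variables $H_1$ and $H_2$ do not depend on $\theta$.

\emph{Step 2: $\E H_1\le C/b+o(1)$.} In the multiscale design, Lemmas~\ref{lem:min} and \ref{lem:resid}(c) give $\sum|I||\nabla_Ic|\le16Kb\rho$. Hence $H_1\le32K/b+8\lambda\xi$, and \eqref{eq:noise} applies.

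In the single-scale design, use Lemma~\ref{lem:resid}(c) and \eqref{eq:class} with $h=(b-1)|B|/2\le b/N$. They give $\sum|I||\nabla_Ic|\le16Kb^2\rho N^{-s}$. The choice of $p(r,s)$ makes $N^{s+1/2}\ge b^2n^{(r-1)/2}$, so this bound is at most $Ck^{-1/2}$. Adding the noise from Lemma~\ref{lem:resid}(a) gives $\E H_1\le C\lambda k^{-1/2}=C/b$.

\emph{Step 3: $\E H_2\le Cb^{-1/2}$.} We claim that, given the past at the start of a probe $P$, the mean of $R(P)$ is at most $C|P|^{1/2}$. If $u=u_0$, this is immediate from \eqref{eq:b1}. The only other case is the multiscale design with $r<2$. There, for $B\subseteq P$,
\[
O(B)\le C\{\osc_B(X-J)+(\osc_PJ\wedge1)\}.
\]
The continuous process $X-J$ has $\E\{\osc_B(X-J)\}^4\le C|B|^2$, also conditionally. The Burkholder--Davis--Gundy inequality in $L^r$ for the jumps up to size one, together with the bound $K|P|$ on the probability of a larger jump, gives $\E(\osc_PJ\wedge1)\le C|P|^{1/r}$. So the conditional mean of $\Lambda\max_{B\subseteq P}O(B)$ is at most
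\[
C\Lambda|P|^{1/2}\{(|B|/|P|)^{1/4}+|P|^{(2-r)/(2r)}\}.
\]
Both $|B|/|P|$ and $|P|$ are at most $b^{-m}$, and $\Lambda\le2b^{(2-r)m/4}$. The claim follows.

The norm of the increment of $f(X)$ over a gap has conditional mean at most $C|I|^{1/2}$. Probes and gaps do not overlap, so successive conditioning gives $\E(R_I\|Z_I\|)\le C|P|^{1/2}|I|^{1/2}$. Since $|P|=|I|/b$, the bound on $\E H_2$ follows.

\emph{Step 4: the main term.} Put $\zeta_I=\theta^\star(X_I)^{1/2}\int h_I\,dW+\int h_I\,dJ$. Taylor's formula gives $\|Z_I-f'(X_I)\int h_I\,dX\|\le C(\osc_IX)^2$. By \eqref{eq:b3} and \eqref{eq:b4},
\[
\E\{\|\bar Z_I-f'(X_I)\bar\zeta_I\|\wedge1\}\le C|I|^{1/2}.
\]
The function $z^2\wedge1$ is bounded and 2-Lipschitz, and $(y^2z^2)\wedge1\ge K^{-2}y^2(z^2\wedge1)$ for $|y|\le K$. Hence, for all unit vectors $e$,
\[
H(e)\ge\frac1{K^2m}\sum_{I\in\cT}|I|\langle e,f'(X_I)\rangle^2(\bar\zeta_I^2\wedge1)-H_3,
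\]
where $H_3\ge0$ does not depend on $e$ and $\E H_3\le C\ell^{1/2}$.

Given the past at the start of $I$, the variable $\bar\zeta_I$ is a Gaussian variable of variance at least $2/(5K)$ plus an independent variable. Its density is thus bounded by $C$. So the conditional mean $\mu_I$ of $\bar\zeta_I^2\wedge1$ is at least $K^2\kappa_1$, for some $\kappa_1(K)>0$. Within one generation,
\[
\sum_I|I|\,f'(X_I)^{\otimes2}\{(\bar\zeta_I^2\wedge1)-\mu_I\}
\]
is a sum of martingale differences, with expected Hilbert--Schmidt norm at most $C\ell^{1/2}$. By \eqref{eq:b3}, $\sum_I|I|f'(X_I)^{\otimes2}$ differs from $\int_0^1f'(X_t)^{\otimes2}dt$ by at most $C(\ell^{1/2}+N/n)$ in the same sense. Averaging over generations gives
\[
\E\sup_{\|e\|=1}\{\kappa_1\Gamma(e)-H(e)\}_+\le C(\ell^{1/2}+N/n)\to0 .
\]

Now choose $b$ large in terms of $(K,\alpha,\eta)$. By Steps 2--4 and Markov's inequality, for large $n$ the bound
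\[
H(e)-H_1-H_2\ge\kappa_1\{\Gamma(e)-\eta/2\}
\]
holds for all unit $e$ with probability at least $1-\alpha/4$. Inserting it in \eqref{eq:path} proves the lemma.
\end{proof}

We can now prove the theorem. By Lemma~\ref{lem:null}, Markov's inequality and a union bound over at most $\log n$ values of $p$, we have $\prob(\theta^\star\notin\cC_n)\le C/Q$ on $\cP(2,0)$. This gives (i).

Suppose that $\theta^\star$ and $\theta$ both lie in $\cC_n$ and that $\Gamma(\beta^\star-\beta)>\eta\delta^2$. Part (iii) is trivial for $(r',s')=(2,0)$. For any other pair, the design $p(r',s')$ is among those that define $\cC_n$ when $n$ is large. On the event of Lemma~\ref{lem:sep},
\[
\tfrac14\kappa_1\eta(\lambda\delta\wedge\ell^{-1/2})\le2Q\log n .
\]
Here $\ell^{-1/2}$ grows like a power of $n$, and $\lambda\asymp n^{\omega(r',s')}$. Hence $\delta\le Mn^{-\omega(r',s')}\log n$, which is (iii). For $s>0$, the same argument with the threshold $Q$ in place of $Q\log n$ gives (ii).

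For $s=0$ we use the multiscale design, in which $\ell^{-1/2}\ge b^{m/2}$. If $r=2$, then $\lambda\delta\le2Km$. If $r<2$, the preceding argument with $(r',s')=(r,0)$ gives $\delta\le Mn^{r/2-1}\log n$. In both cases $\lambda\delta$ is at most a power of $\log n$, so $\lambda\delta\le\ell^{-1/2}$ for large $n$. Lemma~\ref{lem:sep} now gives $\frac14\kappa_1\eta m\lambda\delta\le2Qm^{1/2}$, that is,
\[
\delta\le\frac{8Qb^2}{\kappa_1\eta}\,\rho\,m^{-3/2}\asymp\eps_n(r,0).
\]
At most two events from Lemma~\ref{lem:sep} were used, so the total probability of failure is at most $2\alpha$. \qed

\subsection{Proof of Corollary~\ref{cor:est}}
\label{A:cor}

The set $\cC_n$ is relatively open in $\Theta$. Let $\hat\theta_n$ be the first point of a fixed dense sequence in $\Theta$ that lies in $\cC_n$, and a fixed point if there is none. This is measurable. On the event in Theorem~\ref{thm:upper}(ii) for $(2,0)$,
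\[
\Gamma(\hat\beta_n-\beta^\star)\le4K^2\eta+K^2M^2\eps_n(2,0)^2 .
\]
Letting $\alpha$ and $\eta$ decrease to zero slowly enough with $n$ proves (a).

For (b), let $q\ge0$ be continuous with compact support, and put $\phi=-\frac12e^{-|\cdot|}*q$. Then $|\phi|,|\phi'|\le\int q$, and $\phi''=q+\phi\ge q-\int q$. By It\^o's formula, the drift rate of $\phi(X)$ is at least $q(X_t)/(2K)-C\int q$. Hence
\[
\E\Bigl\{\int_w^1q(X_t)\,dt\Bigm|\cF_w\Bigr\}\le C\int q .
\]
Map Lebesgue measure on the simplex $\{0<w_1<\dots<w_d<1\}$ forward by $(X_{w_1},\dots,X_{w_d})$. Iterating the last bound shows that the expectation of this random measure has density at most $C^d$.

Let $V(x_1,\dots,x_d)=\det[f'(x_1),\dots,f'(x_d)]$. By \eqref{eq:nondeg}, $f'(x)$ avoids any given proper subspace for almost all $x$. Induction and Fubini's theorem give $V\ne0$ almost everywhere. Also, $\sup_t|X_t|$ is tight, uniformly over $\cP(2,0)$. So for each $\alpha>0$ there is $v>0$ such that, with probability at least $1-\alpha$ in every model, $|V(X_{w_1},\dots,X_{w_d})|\ge v$ on half of the simplex.

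By Andr\'eief's identity, the determinant of the matrix of $\Gamma$ is the integral of $V(X_{w_1},\dots,X_{w_d})^2$ over the simplex. Its eigenvalues are at most $K^2$. On the event just described, the smallest is therefore at least $v^2K^{2-2d}/(2\,d!)$. This proves the first assertion of (b). The second follows from Theorem~\ref{thm:upper}(ii), with $\eta$ small and $\alpha/3$ in place of $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{A:lower}

The problem is first reduced to a chain in which the variance is $\theta(X)+c$. A Gaussian prior on $c$ then hides the change in $\theta$. In this section, $C$ may also depend on $(r,s)$. The following lemma uses the device of \citet{brs} of trading a change of diffusion coefficient for a drift.

\begin{lemma}
\label{lem:euler}
Let $\vartheta(t,y)\in[\frac12,2]$ be measurable, and $C^1$ in $y$ with $|\partial_y\vartheta|\le\epsilon$. Let $dY=\vartheta(t,Y)^{1/2}dW$ with $Y_0=0$, and put $v_t=\int_0^t\vartheta(w,0)\,dw$. Then
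\[
\KL\{\nm(0,v_t)\,\|\,\mathrm{Law}(Y_t)\}\le C\epsilon^2t.
\]
\end{lemma}

\begin{proof}
The density $p_t$ of $\nm(0,v_t)$ solves $\partial_tp=\frac12\partial_y^2(\vartheta p)-\partial_y(\mu p)$, with
\[
\mu(t,y)=\tfrac12[\partial_y\vartheta(t,y)-\{\vartheta(t,y)-\vartheta(t,0)\}y/v_t].
\]
Since $|\mu|\le\epsilon(1+y^2/v_t)$, we have $\int\mu^2p_t\le C\epsilon^2$.

The superposition principle \citep[Theorem~2.5]{trev} states that a weakly continuous curve of probability measures that solves a Fokker--Planck equation, with coefficients integrable in time and space against the curve, is the family of marginals of a solution of the associated martingale problem. So $dY=\mu\,dt+\vartheta^{1/2}dW$, started at zero, has a weak solution with marginals $p_t$.

The driftless equation has a unique law. By Girsanov's theorem, localized in $\int\mu^2dt$, and lower semicontinuity, the relative entropy of the first path law with respect to it is at most $\frac12\int_0^t\int(\mu^2/\vartheta)p_w\,dy\,dw\le C\epsilon^2t$. Passing to the marginals at time $t$ cannot increase relative entropy.
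\end{proof}

Fix a unit vector $e$ and put $g=\langle e,f\rangle$. We compare $\theta=1+\epsilon g$ for $\epsilon=0$ and $\epsilon=2\kappa\underline\eps_n$, with $a=0$. For large $n$, $|\epsilon g|\le\frac14$, and both functions are in $\Theta$.

\emph{Step 1: jumps that imitate variance.} Let $\chi$ be smooth, even, compactly supported and equal to one on $[-1,1]$. Let $q$ be the even Schwartz function with Fourier transform $-\frac12v^2\chi(v)$. Put $V=4(n\log n)^{1/2}$ and $q_n(x)=V^3q(Vx)$. Since $\int q=0$,
\begin{equation}
\label{eq:mimic}
\int(\cos vx-1)q_n(x)\,dx=-\tfrac12v^2\qquad(|v|\le V).
\end{equation}
Let $\rho=\kappa_0V^{r-2}$, where $0<\kappa_0\le\frac14$ is fixed with $2\kappa_0\int|x|^r|q|\le K$. For $|c|\le\rho$, let $F^c$ be the finite symmetric measure with density $\rho|q_n|+cq_n$. Then
\begin{equation}
\label{eq:Fc}
\|F^c\|_r\le K,\qquad\|F^c-F^{c'}\|_r\le K|c-c'|/\rho,\qquad\int x^2F^c(dx)\le C.
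\end{equation}

Let $\mathcal E(\vartheta,c)$ be the convolution of $\nm(0,\vartheta/n)$ with the compound Poisson law of L\'evy measure $F^c/n$. For $\vartheta\in[\frac34,\frac54]$ and $|c|\le\rho$,
\begin{equation}
\label{eq:tv}
\|\mathcal E(\vartheta,c)-\mathcal E(\vartheta+c,0)\|_{\rm TV}\le Cn^{-2}.
\end{equation}
To see this, multiply both variables by $n^{1/2}$. By \eqref{eq:mimic}, their characteristic functions agree for $|v|\le4(\log n)^{1/2}$, and both are bounded by $e^{-v^2/4}$. So their densities differ by at most $Cn^{-4}$ everywhere. Both variances are bounded, so the mass outside $[-n,n]$ is at most $Cn^{-2}$.

\emph{Step 2: reduction to a chain.} Take $k=1$ if $s=0$, and $k=\lceil\underline\eps_n^{\,-2}\rceil$ if $s>0$. Divide the sampling intervals into $N=\lceil n/k\rceil$ consecutive groups of size $k$, the last possibly smaller, and let $\tau_j$ be the start of group $j$. For $s>0$, the number $N$ grows at least like a power of $n$, and $\rho N^{-s}\asymp\underline\eps_n$.

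For $c\in[-\rho,\rho]^N$, let $J$ be a pure jump process with $F_t=F^{c_j}$ on group $j$. We claim that the observations are within $C(\epsilon k^{1/2}+n^{-1})$, in total variation, of the chain
\begin{equation}
\label{eq:chain}
D_i\mid\text{past}\sim\mathcal E(1+y_j,0)\quad\text{for $i$ in group $j$},\qquad y_j=c_j+\epsilon g(X_{\tau_j}).
\end{equation}

Reveal $J$, and compare three transition rules for $D_i-\Delta_iJ$. The first is the exact one. The second is centered normal with variance $\int_{t_{i-1}}^{t_i}\theta(X_{t_{i-1}}+J_t-J_{t_{i-1}})\,dt$. The third is $\nm(0,\theta(X_{\tau_j})/n)$. By Lemma~\ref{lem:euler} and the chain rule, the relative entropy of the second chain with respect to the first is at most $C\epsilon^2$. That of the third with respect to the second is at most
\[
C\epsilon^2\sum_{i=1}^n n\int_{t_{i-1}}^{t_i}\E(X_{t_{i-1}}-X_{\tau_{j(i)}}+J_t-J_{t_{i-1}})^2\,dt\le C\epsilon^2k,
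\]
where $j(i)$ is the group of $i$. The expectation is taken in the third chain, in which $X$ is a martingale with conditional variance at most $C/n$ per step. Once $J$ is hidden again, the third chain has transitions $\mathcal E(\theta(X_{\tau_j}),c_j)$. Pinsker's inequality and $n$ applications of \eqref{eq:tv} prove the claim.

Extend \eqref{eq:chain} to all $c\in\RR^N$ by clipping $y_j$ to $[-\frac12,\frac12]$ inside $\mathcal E$. This changes nothing when $c\in[-\rho,\rho]^N$.

\emph{Step 3: the prior.} Let $e_0=1$ and $e_l(j)=2^{1/2}\cos\{\pi l(j-\frac12)/N\}$ for $1\le l<N$. These vectors are orthonormal for the inner product $N^{-1}\sum_jx_jx_j'$. Write $x^{(l)}$ for the coefficients of $x\in\RR^N$. Let the $c^{(l)}$ be independent $\nm(0,w_l)$, with
\[
w_l=\varsigma\rho^2(l+1)^{-1-s}\times\begin{cases}(\log n)^{-2},&s=0,\\N^{-s},&s>0,\end{cases}
\]
where $\varsigma>0$ is small. In both cases each $c_j$ has variance at most $2\sum_lw_l\le C\varsigma\rho^2/\log n$. For small $\varsigma$, a union bound gives $\max_j|c_j|\le\rho$ with probability tending to one.

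For $s>0$ we must also check the regularity in time. Extend the $e_l$ to all integers by their formula. Parseval's identity over the period $2N$ gives, for integers $h\ge0$,
\[
\frac1N\sum_{j\le N-h}(c_{j+h}-c_j)^2\le8\sum_l(c^{(l)})^2\sin^2\frac{\pi lh}{2N}\le C(h/N)^{2s}\sum_ll^{2s}(c^{(l)})^2 .
\]
The last sum has mean at most $C\varsigma\rho^2$. View $c$ as a step function on $[0,Nk/n]$. Its $L^1$ distance from its translate is linear in the shift between consecutive multiples of $k/n$. By Markov's inequality, Cauchy--Schwarz and concavity of $h^s$, with probability at least $1-C\varsigma$,
\[
\int_0^{1-h}|c(t+h)-c(t)|\,dt\le2\rho h^s\qquad\text{for all }h\in(0,1).
\]
In view of \eqref{eq:Fc}, we can fix $\varsigma$ so that, for large $n$, the event that $c\in[-\rho,\rho]^N$ and \eqref{eq:class} holds has prior probability at least $1-\alpha/2$. Call this event $\mathcal A$.

\emph{Step 4: the two mixtures are close.} Let $\pi$ be the prior density, and let $\mathsf Q_\epsilon$ be the joint law of $(y,D)$ in the extended chain \eqref{eq:chain} with $c\sim\pi$. The vector $G=(g(X_{\tau_j}))_{j\le N}$ is a function of $D$. For fixed $D$, the map $c\mapsto y=c+\epsilon G$ is a translation. So the density of $\mathsf Q_\epsilon$ is $\pi(y-\epsilon G)$ times a product of transition densities that does not involve $\epsilon$. Therefore
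\begin{equation}
\label{eq:KL}
\KL(\mathsf Q_\epsilon\|\mathsf Q_0)=\E\log\frac{\pi(c)}{\pi(c+\epsilon G)}=\sum_lw_l^{-1}\E\bigl\{\epsilon c^{(l)}G^{(l)}+\tfrac12\epsilon^2(G^{(l)})^2\bigr\},
\end{equation}
with expectations under $\mathsf Q_\epsilon$.

Given $c$, the chain $X$ is a martingale with conditional variance at most $C/n$ per step. Since $g'$ and $g''$ are bounded, the increments $G_{j+1}-G_j$ have conditional means and second moments bounded by $C/N$, given $c$ and the past. For $l\ge1$, summation by parts gives
\[
G^{(l)}=-\frac1{2N\sin\{\pi l/(2N)\}}\sum_{j=1}^{N-1}(G_{j+1}-G_j)\,2^{1/2}\sin(\pi lj/N).
\]
The denominator is at least $2l$, and $|G^{(0)}|\le K$. Splitting the increments into conditional means and martingale differences gives the first bound below. Bessel's inequality for the sine basis gives the second:
\[
\E(G^{(l)})^2\le C(l+1)^{-2},\qquad\sum_l(l+1)^2\{\E(G^{(l)}\mid c)\}^2\le C .
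\]

Put $\mathcal I=\sum_lw_l^{-1}(l+1)^{-2}$. In the linear term of \eqref{eq:KL}, condition on $c$ and apply Cauchy--Schwarz in $l$. This yields
\[
\KL(\mathsf Q_\epsilon\|\mathsf Q_0)\le C(\epsilon\mathcal I^{1/2}+\epsilon^2\mathcal I).
\]
By the choice of $w_l$, we have $\mathcal I\le C(\log n)^3/(\varsigma\rho^2)$ if $s=0$, and $\mathcal I\le CN^{2s}/(\varsigma\rho^2)$ if $s>0$. In both cases $\epsilon^2\mathcal I\le C\kappa^2/\varsigma$. Also $\epsilon k^{1/2}\le C\kappa$.

Finally, condition the prior on $\mathcal A$. This moves each mixture by at most $\alpha/2$ in total variation. By Step 2 and Pinsker's inequality, for small $\kappa$ and large $n$, the two resulting mixtures of models in $\cP(r,s)$ give laws of the observations within $2\alpha$ of each other. Their values of $\beta^\star$ are $2\kappa\underline\eps_n$ apart. Under at least one of the mixtures, any estimator therefore errs by at least $\kappa\underline\eps_n$ with probability at least $\frac12-\alpha$. \qed

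\end{document}
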